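# Local minima of a two-layer neural network with a well-conditioned hidden layer are global

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fitting $N$ Gaussian inputs in $\mathbb R^d$, with arbitrary labels, by a two-layer network with a smooth activation. We show that, with high probability, every local minimum has zero loss provided its hidden layer has stable rank at least $C(N/d)\log^3 d$ and its pre-activations are balanced around a common size. For a well-conditioned layer of width $n\le d$ this asks for $nd\ge CN\log^3d$ parameters, which is optimal up to the logarithms. The common size is arbitrary for erf and for the Gaussian-smoothed ReLU. For tanh, sigmoid, softplus, GELU and SiLU it must lie below a constant that does not depend on the dimension. The hidden layer may depend on the data in any way. We also bound the loss in terms of the gradient and the least Hessian eigenvalue, and draw consequences for gradient methods.

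## 1 Introduction

Local search often trains neural networks to zero loss, although the objective is non-convex and training is hard in the worst case [1]. A natural explanation would be that local minima become global once parameters outnumber samples. For $N$ samples in dimension $d$, this concerns networks of width about $N/d$.

Most landscape theorems need far greater width or a special activation. The results of [11, 17] for general activations take width at least $N$, while [4, 13] treat the quadratic activation. Some hypothesis is unavoidable: when $N>d(d+3)/2$, spurious local minima can occur at arbitrarily large width [3].

Boob and Lan [2] proposed that the right hypothesis is non-singularity of the hidden layer $W$. They argued that the Jacobian then has full rank for almost all data, so that a stationary point has zero loss. Soudry and Carmon [14] used a similar argument for leaky ReLU networks with dropout-like noise. The difficulty is that the exceptional data depend on $W$, while a stationary $W$ depends on the data. In fact, the rank statement cannot hold for all $W$ of full rank at once (Example 3.1). Boob and Lan left open the control of the smallest singular value of the Jacobian during training, and with it convergence to a global optimum.

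Later work near width $N/d$ has largely avoided this dependence. The Jacobian has been studied at generic or random weights [9, 10] and near a mirrored initialization [21]. Stationary points outside a null set are global [19], but this says nothing about the null set. For ReLU networks, most activation regions contain no bad differentiable local minimum [7], and the loss at a critical point can be bounded through the diversity of the weights [20].

We prove a form of the principle of [2] that is uniform over the weights and the labels. We replace rank by stable rank and first-order optimality by second-order optimality. The main result, Theorem 4.4, says that a local minimum with balanced pre-activations and positive loss must have a hidden layer of stable rank $O((N/d)\log^3d)$. The hypotheses can be checked from $W$ and the inputs, and they do not refer to an initialization. For erf, Gaussian, sine and smoothed ReLU activations at width $Cd\log d$, hypotheses on $W$ alone suffice (Theorem 4.5). We know of no earlier published result of this kind for these activations.

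The results have three limitations. The inputs are Gaussian, with $N\le d^2/(4\log^3d)$. For tanh, sigmoid, softplus, GELU and SiLU, the row norms of $W$ must be below a small constant. Finally, we do not prove that training preserves our hypotheses.

The proof differs from those above in that it never shows the Jacobian to be non-singular. It shows that many of the neurons' curvature matrices have small trace, and it combines their negative directions into one that leaves the outputs unchanged to first order. Panigrahy, Rahimi, Sachdeva and Zhang [12] earlier excluded local minima through the trace of a Hessian, for population losses with specially designed activations.

## 2 Notation and Problem of Interest

We write $|a|$, $|a|_1$, $|a|_\infty$ for the Euclidean, $\ell_1$ and maximum norms of a vector, and $\odot$ for the entrywise product. Scalar functions act entrywise. The operator, Frobenius and nuclear norms of a matrix are $\|A\|$, $\|A\|_F$, $\|A\|_*$. Its *stable rank* is $\operatorname{sr}(A)=\|A\|_F^2/\|A\|^2$.

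The inputs $u_1,\dots,u_N$ are independent $\mathcal N(0,I_d)$ vectors and form the rows of $U$. The labels $v_i\in\mathbb R$ are arbitrary and may depend on $U$. For $W\in\mathbb R^{n\times d}$ with rows $w_j$, we study the unconstrained objective
$$f(W,\theta)=\frac1{2N}\sum_{i=1}^N s_i^2,\qquad s_i=\theta_0+\sum_{j=1}^n\theta_jh(w_j^Tu_i)-v_i .$$
The activation $h$ is $C^2$, is not affine, and satisfies $|h'|,|h''|\le L$. We put $z_{ij}=w_j^Tu_i$ and $z_j=Uw_j$. Throughout,
$$d\le N\le \frac{d^2}{4\log^3d},\qquad r:=\frac Nd\log^3d .$$

Fix $b>0$ and $\kappa\ge2$. We call $W$ *balanced* if

- **(B1)** $b/\kappa\le|w_j|\le b$ for every $j$;
- **(B2)** $\frac1n\sum_jz_{ij}^2\le\kappa^2b^2$ for every $i$;
- **(B3)** $\frac1n\sum_j|z_{ij}|\ge b/\kappa$ for every $i$.

For example, let $\kappa=4$ and $C\log d\le n\le d^2$. A matrix with independent $\mathcal N(0,b^2/(4d))$ entries is then balanced with high probability, and its stable rank is of order $\min(n,d)$.

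The letters $c,C$ denote positive constants that depend only on $h,b,\kappa$ and may change from line to line. The constants $c_0,C_0$ are absolute. "With high probability" means with probability at least $1-C/d$, for all $d\ge C$.

## 3 The basic idea

For a given residual $s$, and for $a\in\mathbb R^N$, define
$$F(w)=\sum_is_ih(w^Tu_i),\qquad J_j=\operatorname{diag}(h'(z_j))\,U,\qquad B(a)=\sum_ia_iu_iu_i^T .$$
Put $a_j=s\odot h''(z_j)$, with entries $a_{ij}$, and $B_j=B(a_j)=\nabla^2F(w_j)$. Then
$$N\,\partial_{\theta_0}f=\sum_is_i,\qquad N\,\partial_{\theta_j}f=F(w_j),\qquad N\,\nabla_{w_j}f=\theta_j\nabla F(w_j)=\theta_jJ_j^Ts.\tag{3.1}$$
The first-order approach tries to deduce $s=0$ from the equations $J_j^Ts=0$. Full rank of $W$ does not allow this.

**Example 3.1.** Let $h'$ be even, positive and strictly decreasing on $[0,\infty)$, as for tanh and erf, and let $N>d$. Write $u_{d+1}=\sum_{i\le d}\lambda_iu_i$, and put $S_\sigma=\sum_i\sigma_i\lambda_i$ for $\sigma\in\{\pm1\}^d$. Almost surely $|S_\sigma|\ne1$ for all $\sigma$. One of the sets $\{|S_\sigma|<1\}$ and $\{|S_\sigma|>1\}$ has at least $2^{d-1}$ elements, so it contains $d-1$ linearly independent sign vectors.

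For these $\sigma$, the functions $h'(t)/h'(tS_\sigma)$ equal $1$ at $t=0$ and lie on the same side of $1$ for $t>0$. They therefore take a common value $\beta$ at some points $t_\sigma>0$. Define $w_\sigma$ by $w_\sigma^Tu_i=\sigma_it_\sigma$ for $i\le d$. Choose the labels so that $s=(\lambda_1/\beta,\dots,\lambda_d/\beta,-1,0,\dots,0)$. Then $\nabla F(w_\sigma)=0$ for each $\sigma$. The matrix with rows $w_\sigma$ has full row rank and $\nabla_Wf=0$, yet $f>0$.

We therefore turn to curvature. For a perturbation $\Delta=(\Delta_j)$ of the hidden layer,
$$N\,\nabla^2f[\Delta,\Delta]=\Big|\sum_j\theta_jJ_j\Delta_j\Big|^2+\sum_j\theta_j\Delta_j^TB_j\Delta_j.\tag{3.2}$$
For constants $\gamma,\delta,\rho$, let
$$g(z)=h''(z)+\gamma zh'(z)+\delta h(z)-\rho .$$
Multiplying $g(z_{ij})$ by $s_i$ and summing gives
$$\sum_ia_{ij}=\sum_is_ig(z_{ij})-\gamma\,w_j^T\nabla F(w_j)-\delta F(w_j)+\rho\sum_is_i.\tag{3.3}$$
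The left side is close to $\operatorname{tr}(B_j)/d$. So if $g$ is small, stationarity makes the trace of $B_j$ small, and $\theta_jB_j$ has a negative direction whatever the sign of $\theta_j$.

This does not yet give descent, since the first term of (3.2) can hide up to $N$ negative directions. When $s$ is concentrated on a few samples, counting negative eigenvalues is not enough. The following deterministic lemma instead lets the other neurons cancel the change that each neuron makes to the outputs.

**Lemma 3.2.** *Let $G$ be a set of $p$ neurons such that, for $j\in G$,*
$$\theta_j\neq0,\qquad B_j\ne0,\qquad |\operatorname{tr}B_j|\le\tfrac14\|B_j\|_*,\qquad \|B_j\|_*\ge\Lambda\|B_j\|_F .$$
*Let $\lambda>0$ satisfy $\lambda\ge16\max_{j\in G}\|J_j\|^2$. Suppose that, for every $G'\subset G$ with $|G'|\ge p/2$, the matrix $\sum_{j\in G'}J_jJ_j^T$ has at most $k$ eigenvalues below $\lambda$. If $p\Lambda^2\ge256k$, then*
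$$\lambda_{\min}(\nabla_W^2f)\le-\frac1{16dN}\min_{j\in G}|\theta_j|\,\|B_j\|_* .$$

**Proof.** Let $\nu$ be a median of the numbers $\nu_j=\|B_j\|_*/|\theta_j|$, and put $t_j=\min(1,\sqrt{\nu/\nu_j})$. Let $Q$ be block diagonal with blocks $t_j^2B_j/\theta_j$, $j\in G$. These blocks have nuclear norms $\min(\nu,\nu_j)$, so
$$\|Q\|_*\ge\nu p/2,\qquad\|Q\|_F\le\nu\sqrt p/\Lambda,\qquad\operatorname{tr}Q\le\|Q\|_*/4 .$$

The set $G'=\{j:t_j=1\}$ has at least $p/2$ elements. Let $E\subset\mathbb R^N$ be spanned by the eigenvectors of $\sum_{G'}J_jJ_j^T$ with eigenvalue at least $\lambda$. Its codimension is at most $k$. Define $T:\mathbb R^{pd}\to E$ by projecting $\sum_jt_jJ_j\xi_j$ orthogonally onto $E$. Then $TT^T\succeq\lambda I_E$.

The orthogonal projector $\Pi=T^T(TT^T)^{-1}T$ therefore has diagonal blocks of norm at most $\max_j\|J_j\|^2/\lambda\le1/16$. (Take $\Pi=0$ if $E=0$.) The matrix absolute value $|Q|$ is block diagonal. Splitting $Q$ into its positive and negative parts gives
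$$\|\Pi Q\Pi\|_*\le\operatorname{tr}(\Pi|Q|)\le\|Q\|_*/16 .$$
Let $P=I-\Pi$ and $S=\operatorname{sign}(Q)$. Then
$$\|PQP\|_*\ge\operatorname{tr}(SPQP)=\|Q\|_*-2\operatorname{tr}(\Pi|Q|)+\operatorname{tr}(S\Pi Q\Pi)\ge\tfrac{13}{16}\|Q\|_*,$$
while $\operatorname{tr}(PQP)=\operatorname{tr}Q-\operatorname{tr}(\Pi Q)\le\frac5{16}\|Q\|_*$. Hence the negative eigenvalues of $PQP$ have total magnitude at least $\|Q\|_*/4\ge\nu p/8$.

Any $k$ of them contribute at most $\sqrt k\|Q\|_F\le\nu p/16$, and there are at most $pd$ in all. So at least $k+1$ eigenvalues are at most $-\nu/(16d)$. Their eigenvectors lie in the range of $P$, which is $\ker T$.

On the span of these eigenvectors, $\xi\mapsto\sum_jt_jJ_j\xi_j$ takes values in $E^\perp$, which has dimension at most $k$. Thus some unit vector $\xi$ satisfies
$$\sum_jt_jJ_j\xi_j=0,\qquad\xi^TQ\xi\le-\nu/(16d).$$
Take $\Delta_j=t_j\xi_j/\theta_j$ on $G$ and $\Delta_j=0$ elsewhere. The right side of (3.2) is then $\xi^TQ\xi$, and $|\Delta|^2\le\nu/\min_G(|\theta_j|\|B_j\|_*)$. ∎

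## 4 Second-order optimality is enough

Let $\mathcal I=\{z: b/(2\kappa)\le|z|\le3\kappa^3b\}$. Let $c_*=c_0/(128C_0)$, where $c_0,C_0$ come from Lemmas 4.1 and 4.2 below. We say that $h$ satisfies condition **C2** if

- $h'$ and $h''$ have no zero in $\mathcal I$;
- for some $\gamma,\delta,\rho$ and $\eta\ge0$, the function $g$ is $C^1$ and Lipschitz, and
$$g(0)=0,\qquad|g'(z)|\le\eta|z|\ \text{ for all }z,\qquad\eta\kappa^6b^2\le c_*\min_{\mathcal I}|h''| .$$

The following activations satisfy it.

- *(Erf)* Here $h''+2zh'=0$, so C2 holds with $\eta=0$ for all $b,\kappa$.
- *(Smoothed ReLU)* For $h(z)=\mathbb E\max(z+Z,0)$ with $Z\sim\mathcal N(0,1)$, we have $h''+zh'-h=0$ and $h',h''>0$. Again C2 holds with $\eta=0$ for all $b,\kappa$.
- *(Tanh, sigmoid, softplus, GELU, SiLU)* C2 holds for $b\le b_0:=c_h\kappa^{-7}$, where $c_h>0$ depends only on $h$.

The last item applies to every $C^4$ activation with $h',h'',h''',zh''$ bounded, $h'(0)\ne0$, and $(h''(0),h'''(0))\ne(0,0)$. To see this, take $\delta=0$, $\rho=h''(0)$ and $\gamma=-h'''(0)/h'(0)$. Then $g(0)=g'(0)=0$ and $g'$ is bounded, so $\eta$ is finite. When $\kappa^3b$ is small, $h'$ has no zero in $\mathcal I$ and $\min_{\mathcal I}|h''|$ is at least a constant times $b/\kappa$.

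To treat concentrated and spread residuals together, we use the classical interpolation norm
$$K(a)=\max\{a^Te:\ |e|_\infty\le1,\ |e|\le\sqrt d\}.$$
It depends only on the $|a_i|$, is monotone in them, and satisfies $|a|\le K(a)\le\min(|a|_1,\sqrt d\,|a|)$.

For $q\le d$, write $a=a_H+a_T$, where the *head* $a_H$ keeps the $q$ entries of largest magnitude and $a_T$ is the *tail*. Then
$$|a_H|_1\le K(a),\qquad|a_T|_\infty\le K(a)/q,\qquad|a_T|\le K(a)/\sqrt q.\tag{4.1}$$
The first two bounds follow by testing with $e=\operatorname{sign}(a_H)$. For the third, test with $e=a_T/\max(|a_T|_\infty,|a_T|/\sqrt q)$.

We need three facts about the data. The first two are proved in the appendix.

**Lemma 4.1.** *With high probability, $\max_i|u_i|\le2\sqrt d$, $\|U\|\le3\sqrt N$, and every $a\in\mathbb R^N$ satisfies*

- *(a)* $\big|\operatorname{tr}B(a)-d\sum_ia_i\big|\le C\,dK(a)/\log d$;
- *(b)* $|a|\le C|U^Ta|/\sqrt d+CK(a)\sqrt{N\log d}/d$;
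- *(c)* $\big\|B(a)-(\sum_ia_i)I\big\|_F\le Cd\sqrt{\log d}\,|a|$;
- *(d)* $\|B(a)\|_*\ge c_0\,dK(a)$.

**Lemma 4.2.** *Let $g$ be $C^1$ and Lipschitz, with $g(0)=0$ and $|g'(z)|\le\eta|z|$. With high probability, for all $s$, all $n$, and all $W$ satisfying (B1), (B2) and $\operatorname{sr}(W)\ge r$,*
$$\frac1n\sum_j\Big|\sum_is_ig(z_{ij})\Big|\le C_0\eta\kappa^2b^2\Big(K(s)+\Big|\sum_is_i\Big|\Big).$$
*If $g$ is odd, the term $|\sum_is_i|$ can be omitted.*

The third fact takes the place of the singular value bound sought in [2]. Uniformly in $W$, the Jacobian has few small singular values.

**Lemma 4.3.** *With high probability, for every $W$ satisfying (B1) and $\operatorname{sr}(W)\ge Cr$, the matrix $\sum_jJ_jJ_j^T$ has at most $k=\lceil Cd\log d\rceil$ eigenvalues below $144L^2N$.*

Besides standard Gaussian concentration and net bounds [18], we use two published results.

- *Kashin–Tzafriri selection* (see [15]). There are absolute constants $c,C$ such that any matrix $A$ with unit rows has a submatrix of at least $c\operatorname{sr}(A)$ rows with operator norm at most $C$.
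- *Matrix Chernoff* [16]. Let $Y$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $R$. If $\mathbb EY\succeq\mu I$, then $\mathbb P(\lambda_{\min}(Y)\le\mu/2)\le pe^{-\mu/(8R)}$. If $\mathbb EY\preceq\mu I$ and $t\ge\mu$, then $\mathbb P(\|Y\|\ge t)\le p(e\mu/t)^{t/R}$.

**Proof.** We may assume $k\le N$. Let $m=\lceil r\rceil\le d/2$. Normalizing the rows of $W$ lowers its stable rank by at most a factor $\kappa^2$. So $W$ has a submatrix in the class $\mathcal V$ of $m\times d$ matrices that satisfy (B1) and $\|V\|\le Cb$. It suffices to treat all $V\in\mathcal V$. Let $J_V$ be the $N\times md$ matrix with rows $h'(Vu_i)\otimes u_i$.

*A fixed $V$.* Let $x_i$ be the projection of $h'(Vu_i)$ onto the orthogonal complement of its mean, and let $X$ have rows $x_i$. Each $x_i$ is a centered, $C$-Lipschitz function of $u_i$. A net argument gives $\|X\|\le C\sqrt N$ with probability $1-o(1)$.

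Each coordinate of $h'(Vu_i)$ has variance at least $c$. The variance in any single direction is at most $C$, by the Gaussian Poincaré inequality. So $\mathbb E|x_i|^2\ge cm-C$. Since $m\ge\log^3d$, concentration gives $\min_i|x_i|^2\ge cm$ with probability $1-o(1)$.

Choose orthonormal vectors $e_1,\dots,e_{d-m}$ orthogonal to the rows of $V$. The vectors $y_l=Ue_l$ are independent standard Gaussian vectors, independent of $X$. By the Schur product theorem,
$$J_VJ_V^T\succeq\sum_l\mathbf 1\{|y_l|_\infty^2\le10\log d\}\,\operatorname{diag}(y_l)XX^T\operatorname{diag}(y_l).$$
Condition on an $X$ with the two properties above. Each summand has norm at most $CN\log d$. By sign symmetry its mean is diagonal, and it is at least $cmI$. Since $md\ge N\log^3d$, matrix Chernoff gives $J_VJ_V^T\succeq c\,md\,I$ with probability $1-o(1)$.

*All $V$.* Let $\bar u_i$ be the projection of $u_i$ onto the ball of radius $2\sqrt d$. With high probability $\bar u_i=u_i$ for all $i$. Form $J_V$ from the $\bar u_i$, and let $\Phi_V$ be its Frobenius distance to the matrices of rank at most $N-k$. Thus $\Phi_V^2$ is the sum of the $k$ smallest eigenvalues of $J_VJ_V^T$.

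The map $u\mapsto h'(V\bar u)\otimes\bar u$ is $C\sqrt d$-Lipschitz, and hence so is $\Phi_V$ as a function of $U$. Its median is at least $c\sqrt{kmd}$ by the first part. Therefore
$$\mathbb P\big(\Phi_V\le\tfrac c2\sqrt{kmd}\big)\le e^{-c'km}$$
for a constant $c'>0$.

The class $\mathcal V$ has a $d^{-3}$-net in operator norm of size $e^{Cmd\log d}$. Moving $V$ by $d^{-3}$ changes $\Phi_V$ by at most $4L/d$. If the constant in $k$ is large, a union bound gives $\Phi_V^2\ge c\,kmd$ on all of $\mathcal V$. The $k$-th smallest eigenvalue is then at least $c\,md\ge cN\log^3d>144L^2N$. ∎

**Theorem 4.4.** *Let $h$ satisfy C2. With high probability, the following hold simultaneously for all widths, all labels, all $\theta$, and all balanced $W$ with*
$$\operatorname{sr}(W)\cdot d\ \ge\ CN\log^3d .\tag{4.2}$$

1. *If $(W,\theta)$ is a local minimum of $f$, then $f(W,\theta)=0$.*
2. *With $\vartheta=\min(1,|\theta_1|,\dots,|\theta_n|)$,*
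$$\max\big\{|\nabla f|,\,-\lambda_{\min}(\nabla^2f)\big\}\ \ge\ \vartheta\sqrt{2f/N}.\tag{4.3}$$

*If $\eta=0$, then (4.2) may be replaced by $n\ge C(N\log d/d)^2$. If C2 holds with $\mathcal I$ replaced by $[-3\kappa^3b,3\kappa^3b]$, then (B3) may be omitted.*

**Proof.** Work on the events of Lemmas 4.1–4.3. Suppose that $s\ne0$ and
$$\Big|\sum_is_i\Big|\le|s|,\qquad|F(w_j)|\le|s|,\qquad|\nabla F(w_j)|\le|s|\quad\text{for all }j.\tag{4.4}$$
We construct a set $G$ to which Lemma 3.2 applies.

*Step 1: the residual is spread out.* Fix $i$. By (B2), (B3) and the Paley–Zygmund inequality, a fraction at least $1/(4\kappa^4)$ of the neurons have $|z_{ij}|\ge b/(2\kappa)$. By (B2), a fraction at most $1/(9\kappa^4)$ have $|z_{ij}|>3\kappa^3b$. So a fraction at least $1/(8\kappa^4)$ have $z_{ij}\in\mathcal I$. For the enlarged interval this needs only (B2), and (B3) is not used again. Hence, for every $i$,
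$$\frac1n\sum_jh'(z_{ij})^2\ge c,\qquad\frac1n\sum_j|h''(z_{ij})|\ge\tau:=\frac{\min_{\mathcal I}|h''|}{8\kappa^4}.\tag{4.5}$$

By the first bound, $a=s\odot h'(z_j)$ satisfies $|a|\ge c|s|$ for some $j$. Also $|U^Ta|=|\nabla F(w_j)|\le|s|$ and $K(a)\le LK(s)$. Lemma 4.1(b) gives
$$K(s)\ge\frac{c\,d}{\sqrt{N\log d}}\,|s|\ge c\,|s|\log d.\tag{4.6}$$

*Step 2: many blocks have small trace.* Convexity and monotonicity of $K$, together with (4.5), give $\frac1n\sum_jK(a_j)\ge\tau K(s)$. Combining (3.3), (4.4), (4.6), Lemma 4.1(a) and Lemma 4.2 gives
$$\frac1n\sum_j\frac{|\operatorname{tr}B_j|}d\le\Big(C_0\eta\kappa^2b^2+\frac C{\log d}\Big)K(s)\le\frac{c_0\tau}8K(s).$$
Here we used $C_0\eta\kappa^2b^2\le c_0\tau/16$, which is the last inequality in C2.

The numbers $c_0K(a_j)-4|\operatorname{tr}B_j|/d$ thus have average at least $c_0\tau K(s)/2$, and each is at most $c_0LK(s)$. Let $G$ consist of the $j$ for which this number is at least $c_0\tau K(s)/4$. Then $p=|G|\ge\tau n/(4L)$. By Lemma 4.1(d),
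$$\|B_j\|_*\ge4|\operatorname{tr}B_j|+\tfrac14c_0\tau\,dK(s)\qquad(j\in G).\tag{4.7}$$

*Step 3: negative curvature.* For $j\in G$ we have $|\operatorname{tr}B_j|\le CdK(s)$. Lemma 4.1(a) then gives $|\sum_ia_{ij}|\le CK(s)\le C\sqrt d\,|s|$, and Lemma 4.1(c) gives $\|B_j\|_F\le Cd\sqrt{\log d}\,|s|$. By (4.6) and (4.7) we may take
$$\Lambda=\frac{c\,d}{\sqrt N\log d},\qquad\text{so that}\qquad p\Lambda^2\ge\frac{c\,nd^2}{N\log^2d}=c\,\frac nr\,d\log d .$$

Any set of at least $p/2$ rows of $W$ has stable rank at least $c\operatorname{sr}(W)$, by (B1). Also $\|J_j\|^2\le9L^2N$ and $n\ge\operatorname{sr}(W)$. If the constant in (4.2) is large, Lemma 4.3 therefore supplies the eigenvalue hypothesis of Lemma 3.2, and $p\Lambda^2\ge256k$.

If $\eta=0$, Lemma 4.2 is not needed. We may then take $k=N$ instead, which makes the eigenvalue hypothesis vacuous and requires only $n\ge C(N\log d/d)^2$.

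In either case, if $\theta_j\ne0$ on $G$, then Lemma 3.2, (4.7) and (4.6) give
$$\lambda_{\min}(\nabla_W^2f)\le-\frac{cK(s)}N\min_G|\theta_j|\le-\frac{|s|}N\min_G|\theta_j|.\tag{4.8}$$

*Step 4: the two conclusions.* The right side of (4.3) equals $\vartheta|s|/N$. If $|\nabla f|$ is smaller than this, then $s\neq 0$, $\vartheta>0$, and (3.1) gives (4.4). So (4.8) proves (4.3).

Now let $(W,\theta)$ be a local minimum with $s\ne0$. If $\theta_j=0$, moving $w_j$ slightly leaves $f$ unchanged and gives another local minimum. By (3.1), $F$ then vanishes near $w_j$, so $\nabla F(w_j)=0$ and $B_j=0$. Hence all the left sides in (4.4) vanish, and (4.7) shows that $\theta_j\neq0$ on $G$. Now (4.8) contradicts local minimality. ∎

When $g=0$ and the width is slightly more than $d$, both conditions on the samples can be removed.

**Theorem 4.5.** *Suppose that $h''+\gamma zh'+\delta h=\rho$ for some constants $\gamma,\delta,\rho$. Examples are erf, $e^{-z^2}$, $\sin z$ and the smoothed ReLU. With high probability, for all labels and all $n\ge Cd\log d$, every local minimum satisfying (B1) and (4.2) has zero loss.*

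**Proof.** Suppose $s\ne0$. As in Step 4, we have $\sum_is_i=0$, $F(w_j)=0$ and $\nabla F(w_j)=0$ for all $j$. Moreover $\theta_j=0$ implies $B_j=0$. By (3.3), $\sum_ia_{ij}=0$. Parts (a) and (d) of Lemma 4.1 then give $|\operatorname{tr}B_j|\le\|B_j\|_*/4$.

We claim that $B_j\ne0$. The function $y=h'$ is a non-constant analytic solution of $y''+\gamma zy'+(\gamma+\delta)y=0$. So $h''$ has countably many zeros, and $h'$ vanishes at none of them.

If $B_j=0$, then $a_j=0$ by Lemma 4.1(d). On the support of $s$ we then have $h''(z_{ij})=0$ and $h'(z_{ij})\ne0$. Thus $\nabla F(w_j)=0$ is a nontrivial linear dependence among these $u_i$, and almost surely there are at least $d+1$ of them. The column space of some $(d+1)\times d$ submatrix of $U$ therefore contains a nonzero vector from a fixed countable set. This event has probability zero, which proves the claim.

Lemma 3.2 now applies with $G=\{1,\dots,n\}$, $\Lambda=1$ and $k$ from Lemma 4.3. It contradicts local minimality. ∎

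The square case is the setting of [2].

**Corollary 4.6.** *Let $n=d$ and $N\le d^2/(C\log^3d)$. Let $h$ be the smoothed ReLU, or let $h$ be softplus, GELU or SiLU with $b\le b_0$. With high probability, for all labels, every local minimum at which the singular values of $W$ lie in $[b/\kappa,b]$ has zero loss. For erf, and for tanh and sigmoid with $b\le b_0$, the same holds for local minima that also satisfy (B3).*

**Proof.** The singular value bounds give (B1) and $\operatorname{sr}(W)\ge d/\kappa^2$. They also give (B2), because $|u_i|\le2\sqrt d$. The first four activations have $h'(0)h''(0)\ne0$ and satisfy C2 on the enlarged interval, after decreasing $c_h$ if necessary. Apply Theorem 4.4. ∎

**Remark 4.7.** It is enough that *some subset* of the neurons satisfies the hypotheses. The other neurons can be frozen and absorbed into the labels, which are arbitrary. They may have any norm and may be saturated or duplicated.

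**Remark 4.8.** For erf, tanh and sigmoid we have $\delta=\rho=0$ and $g$ is odd. Only the third inequality in (4.4) is then used. So (4.3) holds with derivatives taken in $W$ alone, and the output bias is unnecessary.

**Remark 4.9.** With fewer than $N$ parameters, the labels that can be fitted form a null set. The parameter count in (4.2) is therefore optimal up to a factor $O(\log^3d)$.

## 5 Convergence results

Inequality (4.3) converts approximate second-order optimality into small loss. It plays the role that a lower bound on the smallest singular value of the Jacobian was meant to play in [2].

We use the following result of Jin et al. [5]. Suppose $f\ge0$ has an $\ell$-Lipschitz gradient and an $\ell'$-Lipschitz Hessian, and let $\zeta\le\ell^2/\ell'$. With any prescribed confidence, perturbed gradient descent finds a point with $|\nabla f|\le\zeta$ and $\lambda_{\min}(\nabla^2f)\ge-\sqrt{\ell'\zeta}$. Up to logarithmic factors, it takes $O(\ell f(W_0)/\zeta^2)$ iterations.

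**Theorem 5.1.** *Let $h$ be erf, or tanh or sigmoid with $b\le b_0$, and work on the event of Theorem 4.4. Fix any labels and any $\theta$ with $\vartheta>0$. From any initial hidden layer, perturbed gradient descent in $W$ returns, with probability at least $0.99$, a matrix $W$ for which either*

- *$f(W,\theta)\le\varepsilon$, or*
- *no subset of the rows of $W$ is both balanced and of stable rank at least $Cr$.*

*The number of iterations is polynomial in $N,n,d,\max_i|v_i|,\max_j|\theta_j|,1/\vartheta$ and $1/\varepsilon$.*

**Proof.** These activations are bounded and have bounded derivatives up to order three. So $f(\cdot,\theta)$ and its first three derivatives are bounded, uniformly in $W$, by a polynomial in the listed quantities. Choose an inverse polynomial $\zeta\le\ell^2/\ell'$ with $\max(\zeta,\sqrt{\ell'\zeta})\le\vartheta\sqrt{2\varepsilon/N}$. Apply [5], and then (4.3) together with Remarks 4.7 and 4.8. ∎

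Boob and Lan also suggested deducing global optimality from non-singularity of the limiting hidden layer. The next result does this for gradient flow on both layers, with our quantitative notion of non-singularity.

**Theorem 5.2.** *Let $h$ be smooth and satisfy C2, and work on the event of Theorem 4.4. For all labels and Lebesgue-almost every initial point, the following holds. If gradient flow converges to $(W^*,\theta^*)$, where $W^*$ is balanced and satisfies (4.2) and $\theta_1^*,\dots,\theta_n^*\ne0$, then $f(W^*,\theta^*)=0$.*

**Proof.** The flow exists for all positive times because $f\ge0$. Its time-one map is smooth and has an invertible derivative. For such a map, the initial points that converge to a fixed point with an expanding eigenvalue form a null set [8]. By (4.3), a limit of the stated kind with positive loss has a negative Hessian eigenvalue, so it is such a fixed point. ∎

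Two questions remain open. The first is to find conditions under which training keeps about $r$ neurons balanced and well conditioned. The second is to determine the largest admissible $b$ for tanh and softplus, since we have not optimized $b_0$.

## A Proofs of Auxiliary Results

In this appendix $c$ and $C$ are absolute constants.

### A.1 Proof of Lemma 4.1

Let $q=\lfloor cd/\log d\rfloor$ with $c$ small. Standard bounds for chi-squared variables and Gaussian singular values [6, 18], with a union bound, show that with high probability:

- $\max_i\big||u_i|^2-d\big|\le C\sqrt{d\log d}$, and in particular $|u_i|\le2\sqrt d$;
- $\|U\|\le3\sqrt N$;
- every submatrix $U_H$ of $q$ rows has all its $q$ singular values at least $\sqrt d/2$.

Write $\widetilde B(a)=\sum_ia_i(u_iu_i^T-I)$.

**(a)** The vector with entries $e_i=|u_i|^2-d$ has $\max(|e|_\infty,|e|/\sqrt d)\le C\sqrt{N\log d}\le Cd/\log d$. The quantity to be bounded is $|a^Te|$, so the claim follows from the definition of $K$.

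**(b)** Split $a$ into a head of size $q$ and a tail. Then
$$\tfrac{\sqrt d}2|a_H|\le|U^Ta_H|\le|U^Ta|+3\sqrt N|a_T|.$$
Now use $|a_T|\le K(a)/\sqrt q$ from (4.1).

**(c)** View $\xi_i=(u_iu_i^T-I)\mathbf 1\{|u_i|\le2\sqrt d\}$ as a vector in $\mathbb R^{d^2}$. We have $|\xi_i|^2\le17d^2$ and $\mathbb E\xi_i\xi_i^T\preceq2I$. Matrix Chernoff gives $\|\sum_i\xi_i\xi_i^T\|\le Cd^2\log d$ with high probability. This is the squared norm of the map $a\mapsto\sum_ia_i\xi_i$.

**(d)** Fix $a$ with $K(a)=1$, and split it into a head of size $q$ and a tail. Condition on a $U_H$ with singular values at least $\sqrt d/2$. We first show that the conditional mean of $\|B(a)\|_*$ is at least $cd$. Since $1\le|a_H|_1+K(a_T)$, there are two cases.

*Case $|a_H|_1\ge1/2$.* Put $t=\sum_{i\in T}a_i$. At least half the eigenvalues of $B(a_H)$ vanish, so adding $tI$ cannot decrease its nuclear norm. By Jensen's inequality,
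$$\mathbb E\|B(a)\|_*\ge\|B(a_H)+tI\|_*\ge\|U_H^T\operatorname{diag}(a_H)U_H\|_*\ge\tfrac d4|a_H|_1\ge\tfrac d8 .$$

*Case $K(a_T)\ge1/2$.* Put $R=\widetilde B(a_T)$. The matrix $B(a)$ is $R$ plus a conditionally constant matrix. With $R'$ an independent copy of $R$, we get
$$\mathbb E\|B(a)\|_*\ge\tfrac12\mathbb E\|R-R'\|_*\ge\tfrac12\mathbb E\|R\|_*.$$
Choose $e$ supported on $T$ with $|e|_\infty\le1$, $|e|\le\sqrt d$ and $a^Te\ge1/2$. For $M=\widetilde B(e)$, independence gives
$$\mathbb E\operatorname{tr}(MR)=(d^2+d)\,a^Te\ge d^2/2 .$$
For a unit vector $x$, Bernstein's inequality gives $\mathbb P(|x^TMx|>y)\le2\exp(-c\min(y^2/d,y))$. A net on the sphere yields $\mathbb P(\|M\|>Cd)\le e^{-d}$. The second moment of $\operatorname{tr}(MR)$ is polynomial in $d$, so by Cauchy–Schwarz this event contributes $o(1)$ to its mean. Hence $Cd\,\mathbb E\|R\|_*\ge d^2/2-o(1)$, as required.

*Concentration.* For $i\in T$, replace $u_i$ by its projection onto the ball of radius $2\sqrt d$. This changes the conditional mean by $o(1)$. It makes $\|B(a)\|_*$ a Lipschitz function of $U_T$, with constant $4\sqrt d\,|a_T|\le C\sqrt{\log d}$. So, for a small absolute $c_0$, the probability that the three initial bounds hold and $\|B(a)\|_*<2c_0d$ is at most $\exp(-cd^2/\log d)$.

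The unit sphere of $K$ has a $d^{-4}$-net, in the norm $K$, of size $\exp(CN\log d)\le\exp(Cd^2/\log^2d)$. Take a union bound over this net. Finally,
$$\|B(a-a')\|_*\le4d\,|a-a'|_1\le4dN\,K(a-a'),$$
which extends the bound, with constant $c_0$, to the whole sphere. ∎

### A.2 Proof of Lemma 4.2

We may assume $\eta>0$ and $K(s)=1$. Put $\bar g_w(u)=g(w^Tu)-\mathbb Eg(w^Tu)$, where the expectation is over a fresh Gaussian vector. Since $|g(z)|\le\eta z^2/2$, the means contribute at most $\frac12\eta b^2|\sum_is_i|$. They vanish if $g$ is odd.

Split $s$ into a head of size $d$ and a tail. By (B2) and (4.1), the head contributes at most $\eta\kappa^2b^2$. The tail lies in the convex body
$$\mathcal T=\{t:\ |t|_\infty\le1/d,\ |t|\le1/\sqrt d\}.$$
Define the seminorm
$$\Psi(t)=\sup_W\frac1n\sum_j\Big|\sum_it_i\bar g_{w_j}(u_i)\Big| .$$
The supremum runs over all $n$ and all $W$ with $|w_j|\le b$ and $\|W\|^2\le nb^2/r$. This class does not depend on the data, and it contains every $W$ in the lemma. It remains to show that $\Psi\le C\eta b^2$ on $\mathcal T$.

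*The mean.* Fix $t\in\mathcal T$ and put $Z_w=\sum_it_i\bar g_w(u_i)$, so that $Z_0=0$. For $|w|,|w'|\le b$,
$$|g(w^Tu)-g(w'^Tu)|\le\eta\,(|w^Tu|+|w'^Tu|)\,|(w-w')^Tu| .$$
The right side has sub-exponential norm at most $C\eta b|w-w'|$. Bernstein's inequality gives
$$\mathbb P\Big(|Z_w-Z_{w'}|>C\eta b|w-w'|\big(\sqrt{y/d}+y/d\big)\Big)\le2e^{-y}.$$
Chain along $2^{-l}b$-nets of the ball of radius $b$, which have at most $(3\cdot2^l)^d$ points. This gives
$$\mathbb E\Psi(t)\le\mathbb E\sup_{|w|\le b}|Z_w|\le C\eta b^2\sum_{l\ge1}2^{-l}(\sqrt l+l)\le C\eta b^2 .$$

*Concentration.* For every $W$ in the class and every $x$, we have $\frac1n\sum_j|w_j^Tx|\le b|x|/\sqrt r$. So $\Psi(t)$ is a Lipschitz function of $U$, with constant at most $\operatorname{Lip}(g)\,b/\sqrt{rd}$. Since $rd=N\log^3d$, for large $d$ we obtain
$$\mathbb P\big(\Psi(t)>\mathbb E\Psi(t)+\eta b^2\big)\le\exp\Big(-\frac{\eta^2b^2N\log^3d}{2\operatorname{Lip}(g)^2}\Big)\le e^{-3N}.$$

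The body $\mathcal T$ has a $\frac12$-net, in its own norm, of at most $5^N$ points. The supremum of a seminorm over $\mathcal T$ is at most twice its maximum over that net. A union bound completes the proof. ∎
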